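# Sharp Consistency Conditions for Variational Estimators of $f$-Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a variational lower bound on an $f$-divergence remains a lower bound after it is maximised on samples. For the KL divergence and convex symmetric classes of critics, we give a necessary and sufficient combinatorial condition: the dimension at scale $t$ must be $o(n)$ and at most $Cne^{-t/C}$. For the RKHS estimator of Ruderman et al. we find sharp thresholds for consistency. They do not depend on $f$ and require neither smoothness nor boundedness of the density ratio. The recommended schedule $\lambda_n=1/n$ is consistent for every characteristic kernel exactly when the $\chi^2$ divergence is finite, and it can diverge even for the Gaussian kernel and smooth densities. A small change to the program makes the KL estimate consistent for every pair of distributions.

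## 1. Introduction

A standard way to estimate an $f$-divergence is to write it as a supremum over test functions, or *critics*, replace the distributions by samples, and maximise over a class that grows with the sample size. The estimators of (Nguyen et al., 2010), (Ruderman et al., 2012) and (Belghazi et al., 2018) all have this form. If the class grows too quickly, the empirical supremum overshoots the divergence. Ruderman et al. left the consistency of their estimators open and argued heuristically for a regularisation parameter of order $1/n$.

Existing guarantees are sufficient conditions. For penalised estimators, (Nguyen et al., 2010) assume that the density ratio belongs to the function class and is bounded above and below, and their schedules exclude $1/n$. Later kernel analyses also impose regularity on the ratio (Zellinger et al., 2023; Ribero et al., 2026). Bounds for neural estimators depend exponentially on the range of the critics (Belghazi et al., 2018; Sreekumar & Goldfeld, 2022). The population version of the kernel program is studied in (Glaser et al., 2021; Neumayer et al., 2024). Closest to one of our results is (Hirshberg & Wager, 2021), where signed, quadratically penalised balancing weights are shown to converge to a square-integrable ratio at the $1/n$ scaling.

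Our starting point is that the tight representation of Ruderman et al. involves a maximum over probability weights on one sample. Choosing these weights according to the *ranks* of the critic bounds the objective without uniform convergence of the objective itself. The distributions then enter only through their ROC curve. In the rest of this section we use this to characterise the classes that do not overshoot. Section 2 gives the consistency thresholds for the RKHS estimator and a universally consistent variant. Section 3 works through examples.

### 1.1. Divergences and ROC Curves

Let $f:[0,\infty)\to\mathbb R$ be convex, continuous and not affine, with $f(1)=0$ and $f(2t)\le C(1+t+|f(t)|)$. This includes the KL, $\chi^2$, Hellinger, Jensen–Shannon and variational divergences. Adding a multiple of $t-1$, we may assume $f\ge0$. Unless stated otherwise, $P\ll Q$, $r=dP/dQ$, and
$$\mathbb I_f=\mathbb I_f(P,Q)=\mathbb E_Q[f(r)]<\infty .$$
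Then $\mathbb I_f<f_{\max}:=f(0)+f'(\infty)$, where $f'(\infty)=\lim_{t\to\infty}f(t)/t$. For the KL divergence $f_{\max}=\infty$. We write $Ph$ for $\mathbb E_P[h]$ and assume that the suprema below are measurable. Convergence of random quantities is in probability.

Let $r^*$ be the nonincreasing function on $(0,1]$ whose law under Lebesgue measure is that of $r$ under $Q$. The *ROC curve* of the pair is
$$\beta(u)=\int_0^{\min(u,1)}r^* .$$
It determines the divergence, since $\mathbb I_f=\int_0^1f(r^*)$; see (Reid & Williamson, 2011) for this correspondence. The curve is concave with $\beta(0)=0$. Hence it is subadditive, $\beta(ku)\le k\beta(u)$ for $k\ge1$, and $\beta(u)\ge\min(u,1)$. By the Neyman–Pearson lemma,
$$P(A)\le\beta(Q(A))\quad\text{for every set }A. \tag{1}$$

We observe independent i.i.d. samples $x_1,\dots,x_n$ from $P$ and $y_1,\dots,y_n$ from $Q$, with empirical measures $P_n$ and $Q_n$. We identify a point $\alpha$ of the simplex $\Delta^n$ with the measure $\sum_i\alpha_i\delta_{y_i}$, and put $D(\alpha)=\frac1n\sum_if(n\alpha_i)$. The variational estimate over a class $\mathcal F$ is
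$$S_n(\mathcal F)=\sup_{h\in\mathcal F}\{P_nh-\Lambda_n(h)\},\qquad \Lambda_n(h)=\max_{\alpha\in\Delta^n}\{\alpha h-D(\alpha)\}.$$
Adding a constant to $h$ leaves the objective unchanged. For the KL divergence $\Lambda_n(h)=\ln Q_ne^h$, which gives the Donsker–Varadhan estimator. Since $\Lambda_n(h)\le Q_nf^\star(h)$, our upper bounds on $S_n$ also apply to the objective of (Nguyen et al., 2010).

### 1.2. Variational Bounds on Samples

We use a translation invariant form of the scale-sensitive dimensions of (Alon et al., 1997). Say that $\mathcal F$ *$t$-separates* a finite set $Z$ if for every $E\subseteq Z$ there are $h\in\mathcal F$ and $s\in\mathbb R$ with $h>s+t$ on $E$ and $h\le s$ on $Z\setminus E$. Let $\dim_t(\mathcal F)$ be the supremum of $|Z|-1$ over such sets. If $\mathcal F$ is symmetric, meaning $\mathcal F=-\mathcal F$, then $\dim_t(\mathcal F)=0$ exactly when every critic has oscillation at most $t$.

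For the KL divergence, call a sequence of classes $(\mathcal F_n)$ *safe* if
$$\sup_{(P,Q)\in\mathcal P}\Pr\{S_n(\mathcal F_n)>KL(P,Q)+\epsilon\}\to0$$
for every $\epsilon>0$ and every family $\mathcal P$ of pairs over which $r\ln r$ is uniformly $Q$-integrable.

**Theorem 1.** *A sequence of convex symmetric classes $(\mathcal F_n)$ is safe if and only if*

1. *$\dim_t(\mathcal F_n)=o(n)$ for every $t>0$, and*
2. *there is a constant $C$ such that $\dim_t(\mathcal F_n)\le Cne^{-t/C}$ for all $t\ge1$ and $n\ge C$.*

*These conditions are sufficient without convexity.*

Suppose the sample space is Polish and every bounded continuous function is a bounded pointwise limit of critics $h_n\in\mathcal F_n$. The Donsker–Varadhan formula then supplies the matching lower bound, so safety gives $S_n(\mathcal F_n)\to KL(P,Q)$ for *every* pair, including pairs with infinite divergence.

Much larger classes are allowed when something is known about the ROC curve. Put $\ell(x)=x\ln^2(e^2/x)$, which is increasing on $[0,1]$ with $\ell(0)=0$.

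**Theorem 2.** *Let $f$ be any generator as above, let $\mathcal F_n$ be symmetric, and put $\nu_n(t)=\min\{1,\dim_t(\mathcal F_n)/n\}$.*

*(a) If $\int_0^\infty\beta(\ell(\nu_n(t)))\,dt\to0$, then $S_n(\mathcal F_n)\le\mathbb I_f+o_P(1)$.*

*(b) If $\mathcal F_n$ is convex and $n\ge2$, then for each $t>0$ there is a pair with ROC curve at most $\beta$, and divergence at most $\mathbb I_f$, for which $\mathbb E\,S_n(\mathcal F_n)\ge\frac14t\,\beta(\nu_n(t))$.*

For example, consider networks with values in $[-B_n,B_n]$, $B_n\ge1$, whose level sets have VC dimension $W_n=o(n)$. They are safe if $B_n=O(\ln(n/W_n))$. When the ratio is bounded, $B_nW_n\ln^2n=o(n)$ already prevents overshooting, so the range may grow almost linearly in $n$.

Both proofs use the following deviations. For $k\in\{1,2\}$ and $t>0$ let
$$u_k(t)=\sup_{h,s}\{P_n(h>s+t)-kP(h>s)\}+\sup_{h,s}\{Q(h>s+t)-kQ_n(h>s)\},$$
where $h\in\mathcal F$ and $s\in\mathbb R$. Each supremum is nonnegative and nonincreasing in $t$. For $\eta>0$ with $12\beta(\eta)\le1$, define a slightly raised ROC curve and its extra cost:
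$$\gamma(u)=\min\{1,\ \beta(u)+11\beta(\min(u,\eta))\},\qquad \omega(\eta)=\int_0^1f(\gamma')-\mathbb I_f .$$
As $\eta\to0$ we have $\gamma'\to r^*$ almost everywhere. Also $f(\gamma')\le f(0)+f(12r^*)$, which is integrable. Hence $\omega(\eta)\to0$.

**Lemma 3.** *On any sample for which $u_1(\epsilon)\le\eta$,*
$$S_n(\mathcal F)\le\mathbb I_f+\omega(\eta)+2\epsilon+9\int_0^\infty\beta(u_2(t))\,dt .$$

*Proof.* Fix $h$ and order the $y_i$ by decreasing value of $h$. Give the $i$th point weight $\gamma(i/n)-\gamma((i-1)/n)$. These are rank-dependent weights in the sense of (Yaari, 1987). They define $\alpha\in\Delta^n$ with
$$\alpha(h>s)=\gamma(Q_n(h>s))\quad\text{for all }s,$$
and Jensen's inequality gives $D(\alpha)\le\mathbb I_f+\omega(\eta)$. Let $c$ be the value of $h$ at the $\lceil\eta n\rceil$th point.

For $s<c$ we have $Q_n(h>s)\ge\eta$. By (1),
$$P_n(h>s+2\epsilon)\le\min\{1,\ \beta(Q_n(h>s)+\eta)+\eta\}\le\gamma(Q_n(h>s)).$$
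Integrating over $s<c$ gives $P_n\min(h,c)\le\alpha\min(h,c)+2\epsilon$.

For $t>0$ we have $Q_n(h>c+t)\le\eta$, and $\gamma=12\beta$ on $[0,\eta]$. By (1) again,
$$\begin{aligned}P_n(h>c+3t)&\le\min\{1,\ 2\beta(2Q_n(h>c+t)+u_2(t))+u_2(t)\}\\&\le\tfrac13\alpha(h>c+t)+3\beta(u_2(t)).\end{aligned}$$
Integrating gives $P_n(h-c)_+\le\alpha(h-c)_++9\int\beta(u_2)$. Add the two bounds and use $\Lambda_n(h)\ge\alpha h-D(\alpha)$. $\square$

Say that a family of sets $\mathcal B$ *$t$-interpolates* $\mathcal F$ on $Z$ if, for every $h$ and $s$, some $B\in\mathcal B$ satisfies $\{h>s+t\}\subseteq B\subseteq\{h>s\}$ on $Z$.

**Lemma 4.** *(a) If $\mathcal F$ can be $t$-interpolated on any $2n$ points by at most $e^\Gamma$ sets, then $\mathbb Eu_2(t)\le6\Gamma/n$ and $\mathbb Eu_1(t)\le2\sqrt{2\Gamma/n}$.*

*(b) If $\mathcal F$ is symmetric and $\nu=\min\{1,\dim_t(\mathcal F)/n\}$, then $\mathbb Eu_2(t)\le C\ell(\nu)$ and $\mathbb Eu_1(t)\le C\sqrt{\ell(\nu)}$ for an absolute constant $C$.*

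*Proof.* (a) Introduce an independent copy $P_n'$ of $P_n$. The expectation of the first supremum in $u_k(t)$ is at most $\mathbb E\max_{B\in\mathcal B}(P_n-kP'_n)(B)$, where $\mathcal B$ depends only on the set of $2n$ points. Condition on the unordered pairs $\{x_i,x_i'\}$.

For $k=2$, the quantity $n(P_n-2P'_n)(B)$ is a sum of independent terms $\xi$. Each is $0$, or $-1$, or uniform on $\{1,-2\}$, so $\mathbb Ee^{\xi/3}\le1$. The expected maximum is therefore at most $3\Gamma/n$. For $k=1$ the terms are zero or random signs, giving $\sqrt{2\Gamma/n}$. The second supremum is treated identically.

(b) Write $m=\dim_t(\mathcal F)$. If $m=0$, then $h>s$ everywhere whenever $h>s+t$ somewhere, so $u_k(t)=0$. If $m\ge n$ the claim is trivial. Otherwise we use the disambiguation argument of (Alon et al., 2021), keeping track of its dependence on $m/n$.

Each $(h,s)$ defines a partial labelling of the $2n$ points: $1$ where $h>s+t$, $0$ where $h\le s$, and blank elsewhere. For a collection $G$ of labellings, let $\sigma(G)$ count the subsets on which all binary patterns occur. Initially $\sigma\le(en/m)^{2m}$. If $G_b$ is the subcollection with label $b$ at a given point, then $\sigma(G)\ge\sigma(G_0)+\sigma(G_1)$. Indeed, a subset counted by both $G_0$ and $G_1$ is counted by $G$ both with and without that point.

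Fix a target labelling and visit the points in order. At each point guess the label $b$ with the larger $\sigma(G_b)$, breaking ties by a fixed rule. If the target has the opposite label, record that label and pass to the corresponding subcollection. Otherwise record the guess and keep $G$. Each error at least halves $\sigma$, which remains positive, so there are at most $M=\lceil2m\log_2(en/m)\rceil$ errors.

The recorded labelling extends the target and is determined by the positions of the errors. At most $(en/m)^M$ sets are therefore needed, and (a) applies. $\square$

*Proof of Theorem 2.* (a) By Lemma 4 and concavity, $\mathbb E\int\beta(u_2)\le C\int\beta(\ell(\nu_n))\to0$. The last integral is at least $\epsilon\beta(\ell(\nu_n(\epsilon)))$, so also $u_1(\epsilon)\to0$ for each $\epsilon>0$. Apply Lemma 3 and let $\epsilon,\eta\to0$.

(b) If a convex class $t$-separates $Z$, then after adding constants it realises every vector of $[0,t]^Z$. Otherwise a linear functional $w$ would be strictly larger at some vector of this cube than at each of the separating critics, shifted so that $s=0$. The critic for $E=\{w>0\}$ contradicts this. So for any pair supported on $Z$, we may take the critic equal to $t$ at the points missed by the $y_i$ and $0$ at the others. It has $\Lambda_n=0$, and hence
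$$S_n(\mathcal F_n)\ge t\,P_n(\text{points missed by }y_1,\dots,y_n). \tag{2}$$

Take $Z=\{z_0,\dots,z_m\}$ with $m=n\nu_n(t)$. For $i\ge1$ put $Q(z_i)=1/n$ and $P(z_i)=\beta(i/n)-\beta((i-1)/n)$, and give the remaining mass to $z_0$. This pair is a coarsening of one with ROC curve $\beta$. The right side of (2) has mean at least $t\beta(m/n)(1-1/n)^n$. $\square$

*Proof of Theorem 1.* Take $f(t)=t\ln t-t+1$. For sufficiency we check that the proof of Theorem 2(a) is uniform over $\mathcal P$.

Uniform integrability gives $\sup_{\mathcal P}\beta(u)\to0$ as $u\to0$. On the set where $\gamma'=0$ the function $r^*$ has integral at most $11\beta(\eta)$, and $f(0)-f(t)\le2\sqrt t$. Thus
$$\omega(\eta)\le\int_0^\eta f(12r^*)+2\sqrt{11\beta(\eta)},$$
which tends to zero uniformly. Condition 1 and bounded convergence give $\int_0^M\beta(\ell(\nu_n(t)))\,dt\to0$ uniformly, for each $M$. Condition 2 gives $\ell(\nu_n(t))\le C'e^{-ct}$ for $t\ge1$, with $c>0$. With $v=e^{-cM}$,
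$$c\int_M^\infty\beta(e^{-ct})\,dt\le\int_0^vr^*(u)\ln\frac1u\,du\le\int_0^v\Big(2r^*\ln_+r^*+u^{-1/2}\ln\frac1u\Big)du .$$
The last step distinguishes whether $r^*(u)\ge u^{-1/2}$. The bound tends to zero uniformly as $M\to\infty$, which proves safety.

If condition 1 fails, then $\dim_t(\mathcal F_n)\ge\delta n$ infinitely often for some $t,\delta>0$. Let $P=Q$ be uniform on $\lfloor\delta n\rfloor$ separated points. The right side of (2) is at most $t$ and its mean tends to $te^{-1/\delta}$. The divergence is zero, so the classes are not safe.

Suppose condition 1 holds and condition 2 fails. For each integer $j$ there are $n\ge j$ and $t\ge1$ with $\dim_t(\mathcal F_n)>jne^{-t/j}$. For large $j$, condition 1 forces $t>j\ln j$. Take separated points $z_0,\dots,z_m$ with $m=\lceil ne^{-t/j}\rceil$. Let $Q$ give mass $1/n$ to each of $z_1,\dots,z_m$, and let $P$ spread mass $p=\max\{m/n,\sqrt j/t\}$ evenly over them. Both put the rest on $z_0$. Then
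$$KL(P,Q)\le p\ln(np/m)\le j^{-1/2},$$
so these pairs form a uniformly integrable family.

With probability at least $1/8$, the $y_i$ miss at least $m/8$ of the $m$ points. Since $np\ge1$, the Paley–Zygmund inequality then gives the missed points $P_n$-mass at least $p/16$ with probability at least $1/36$. By (2), $S_n\ge\sqrt j/16$ with probability bounded away from zero. $\square$

Hiding mass of order $1/n$ from a sample is also the mechanism behind the $\ln n$ ceiling of (McAllester & Stratos, 2020).

## 2. Consistency of RKHS Estimators

Let $X$ be a compact metric space and $K$ a continuous kernel with RKHS $\mathcal H$ and feature map $\Phi$. We take $K$ to be *characteristic*, meaning that $P\Phi$ determines $P$. By the Hahn–Banach theorem, $\mathcal H+\mathbb R$ is then dense in $C(X)$. Write $M(\alpha)=\|P_n\Phi-\alpha\Phi\|$ for the maximum mean discrepancy. For a schedule $\lambda_n\to0$, program (9) of (Ruderman et al., 2012) is
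$$E_n=\min_{\alpha\in\Delta^n}\Big\{D(\alpha)+\frac{M(\alpha)^2}{2\lambda_n}\Big\}. \tag{3}$$
For a minimiser $\hat\alpha$, their estimate of the divergence is $\hat I_n=D(\hat\alpha)$, and $n\hat\alpha_i$ estimates $r(y_i)$. Consistency reduces to an upper bound on $E_n$.

**Lemma 5.** *If $E_n\le\mathbb I_f+o_P(1)$, then $E_n\to\mathbb I_f$ and $\hat I_n\to\mathbb I_f$. If $f$ is strictly convex, then also $\frac1n\sum_i|n\hat\alpha_i-r(y_i)|\to0$.*

*Proof.* We have $M(\hat\alpha)^2\le2\lambda_nE_n\to0$, so $\hat\alpha g\to Pg$ for every continuous $g$. By truncation and $L^1(P+Q)$ approximation in the variational formula, there is a continuous $g$ with $\sup g<f'(\infty)$ and $Pg-Qf^\star(g)\ge\mathbb I_f-\epsilon$. Thus
$$E_n\ge\hat I_n\ge\hat\alpha g-Q_nf^\star(g)\ge\mathbb I_f-\epsilon-o_P(1).$$

For the last claim put $w=n\hat\alpha$. The nonnegative quantity $f(v)+f^\star(g)-vg$ has $Q_n$-mean at most $\epsilon+o_P(1)$ for both $v=w$ and $v=r$. Comparing with $v=(w+r)/2$ shows that
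$$Q_n\big[f(w)+f(r)-2f((w+r)/2)\big]\to0 .$$
The integrand is bounded away from zero on $\{0\le w\le r-\tau,\ r\le1/\tau\}$ for each $\tau>0$. Hence $Q_n(r-w)_+\to0$. Since $Q_n(w-r)\to0$, the claim follows. $\square$

Say that an estimator $W_n$ *breaks down* if $\limsup_n\Pr(W_n>L)\ge1/25$ for every $L<f_{\max}$. For $\hat I_n$ we require this for every choice of minimiser. Our converses use two observations.

First, concentrated weights are expensive. For every $L<f_{\max}$ there is $\delta>0$ such that
$$\alpha(S)\ge1-2\delta\ \text{ and }\ Q_n(S)\le2\delta\quad\Longrightarrow\quad D(\alpha)>L. \tag{4}$$
Indeed, with $p=\alpha(S)$ and $q=Q_n(S)$, Jensen's inequality gives $D(\alpha)\ge qf(p/q)+(1-q)f(\frac{1-p}{1-q})$. This tends to $f_{\max}$ as $p\to1$ and $q\to0$.

Second, suppose the feature vectors of the sample points depend continuously on a parameter in a complete metric space. Let $W_n$ be either $E_n$ or the least value of $D$ over the minimisers of (3). It is lower semi-continuous in the parameter, because the simplex is compact. By Fatou's lemma, the set of parameters satisfying
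$$\Pr(W_n>L)>1/25\quad\text{for some }n\ge N \tag{5}$$
is open. If it is dense for all $L<f_{\max}$ and $N$, Baire's theorem gives breakdown on a residual set of parameters.

Let $H(\tau)$ be the logarithm of the $\tau$-covering number of the unit ball $\mathbb B$ of $\mathcal H$ in the supremum norm. On $[0,1]^d$ it is $O(\ln^{d+1}(1/\tau))$ for Gaussian kernels (Zhou, 2002). It is $O(\tau^{-d/s})$ for Sobolev (Matérn) kernels of order $s>d/2$ (Birman & Solomjak, 1967).

**Theorem 6.** *Let $X=[0,1]^d$ and $\int_0^1H(\tau)\,d\tau<\infty$. Fix an ROC curve $\beta$ with finite $f$-divergence. The following are equivalent:*

*(i) $\beta(1/n)=O(\sqrt{\lambda_n})$;*

*(ii) $E_n\to\mathbb I_f$ for every pair with ROC curve $\beta$.*

*They imply that $\hat I_n\to\mathbb I_f$ for every such pair. If $K$ is Gaussian and (i) fails, then $\hat I_n$ breaks down for some pair with ROC curve $\beta$.*

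*Proof. Sufficiency.* Rescale so that $K\le1$. Let $R_n=(\mathbb I_f+1)/\sqrt{\lambda_n}$ and $\mathcal F=R_n\mathbb B$. For $0<\tau\le2$, let $\mathcal B_\tau$ consist of the sets $\{g>s\}$, with $g$ in a $\tau/4$-net of $\mathbb B$ and $s\in(\tau/2)\mathbb Z$. This family does not depend on $n$, and it $\tau R_n$-interpolates $\mathcal F$ on all of $X$. Its log-cardinality is at most $\Gamma(\tau)=H(\tau/4)+\ln(10/\tau)$, which is integrable.

Fix $\delta>0$. With probability tending to one, $P_n(B)\le2P(B)$ and $Q(B)\le2Q_n(B)$ for all $B$ in the finite family $\mathcal B_\delta$. On that event $u_2(t)=0$ for $t\ge\delta R_n$. For the remaining scales, Lemma 4(a) gives
$$\mathbb E\int_0^{\delta R_n}\beta(u_2(t))\,dt\le6R_n\beta(1/n)\int_0^\delta\Gamma(\tau)\,d\tau .$$
By (i), this is small uniformly in $n$ when $\delta$ is small. Thus $\int\beta(u_2)\to0$.

Also $R_n=O(n)$, because $\beta(1/n)\ge1/n$. Monotonicity and integrability give $\Gamma(\tau)=o(1/\tau)$. Hence $\Gamma(\epsilon/R_n)=o(n)$ and $u_1(\epsilon)\to0$. Lemma 3 and the minimax theorem yield
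$$\min_\alpha\{D(\alpha)+R_nM(\alpha)\}=S_n(R_n\mathbb B)\le\mathbb I_f+o_P(1).$$
With probability tending to one the minimiser has $M(\alpha)\le\sqrt{\lambda_n}$, and then $M(\alpha)^2/(2\lambda_n)\le R_nM(\alpha)$. Lemma 5 applies.

*Necessity.* We work on one edge of the cube, identified with $[0,1]$. Let $Q^\circ$ be Lebesgue measure on $(0,1]$ and let $dP^\circ=r^*dQ^\circ$. Our parameter is a map $T:(0,1]\to[0,1]$ in the uniform closure of the step functions. The data are the images under $T$ of samples from $P^\circ$ and $Q^\circ$.

For each $j$, the maps that send distinct dyadic intervals of length $2^{-j}$ to sets at positive distance form a dense open set. So the injective maps are residual, and for these the image pair has ROC curve $\beta$. It remains to show that (5) is dense.

Fix a step function $T$ with distinct values $z_1,\dots,z_m\in(0,1)$ on cells $A_1,\dots,A_m$ of positive length, where $A_1$ contains an initial interval. Put $p_i=P^\circ(A_i)$, so that $p_1>0$. Choose a new point $z_*$ close to $z_1$. Define
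$$v(b)=\Phi(z_*)-\sum_ib_i\Phi(z_i),\qquad\text{where }\sum_ib_i=1\text{ and }b_i\ge0\text{ whenever }p_i=0 .$$
Let $g=v(b^*)$ have minimal norm. It is nonzero because $K$ is characteristic, and $\langle g,v(b)\rangle\ge\|g\|^2$ for every admissible $b$.

Let $n\to\infty$ along a subsequence with $\beta(1/n)/\sqrt{\lambda_n}\to\infty$. Modify $T$ by sending $(0,1/n]$ to $z_*$, and put $\rho=P^\circ_n((0,1/n])$. Consider the event that no point of the second sample falls in $(0,1/n]$ and that $\rho\ge\beta(1/n)/2$. By Paley–Zygmund its probability is at least $(1-1/n)^n/8$, which tends to $1/(8e)>1/25$. We work on this event.

Write $\hat p_i=P_n^\circ(A_i\setminus(0,1/n])$. For any $\alpha$, the vector $b_i=(\alpha(A_i)-\hat p_i)/\rho$ is admissible, and $P_n\Phi-\alpha\Phi=\rho v(b)$. Thus $E_n\ge\rho^2\|g\|^2/(2\lambda_n)\to\infty$. This proves that (ii) implies (i).

Now let $K$ be Gaussian. Its features and their derivatives at distinct points are linearly independent, as Fourier transformation shows, and its RKHS consists of analytic functions. We claim that $z_*$ can be chosen so that $g'(z_i)\ne0$ whenever $p_i>0$.

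For some index set $J$ we have $g=\Pi_J(\Phi(z_*)-\Phi(z_1))$, where $\Pi_J$ projects onto the orthogonal complement of $\{\Phi(z_l)-\Phi(z_1):l\in J\}$. So
$$g'(z_i)=w(z_*)-w(z_1),\qquad w=\Pi_J\Phi'(z_i).$$
The analytic function $w$ is not constant, since $w'(z_i)=\|w\|^2>0$. There are finitely many pairs $(J,i)$, so every $z_*\ne z_1$ close enough to $z_1$ has the claimed property.

Take $\delta$ from (4). Fix intervals $S_i\subset A_i$, away from zero, whose union $S$ has length at most $\delta$. Put $\theta=\sqrt{\lambda_n}$ and $s_i=\operatorname{sign}g'(z_i)$. Modify $T$ further by sending $S_i$ to $z_i+s_i\theta$. Now $P_n\Phi-\alpha\Phi=\rho v(b)+\theta\xi(\alpha)$, where
$$\xi(\alpha)=\sum_i\big(P_n^\circ(S_i)-\alpha(S_i)\big)\frac{\Phi(z_i+s_i\theta)-\Phi(z_i)}{\theta}$$
is bounded. The inequality $\|x\|^2\ge2\rho\langle g,x\rangle-\rho^2\|g\|^2$ gives
$$M(\alpha)^2\ge\rho^2\|g\|^2+2\rho\theta\langle g,\xi(\alpha)\rangle. \tag{6}$$

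Let $\alpha^\circ$ spread mass $\hat p_i+\rho b_i^*$ evenly over the points of the second sample in $S_i$. With probability tending to one this is a probability vector. It has $D(\alpha^\circ)=O_P(1)$ and attains (6) up to $O(\theta^2)$. Comparing it with $\hat\alpha$ in (3) gives $\langle g,\xi(\hat\alpha)-\xi(\alpha^\circ)\rangle\le O_P(\theta/\rho)$, that is,
$$\sum_i|g'(z_i)|\,\big(p_i-\hat\alpha(S_i)\big)\le o_P(1).$$
The same comparison gives $M(\hat\alpha)\to0$, so $\hat\alpha(A_i)\to p_i$ by linear independence. Since $\hat\alpha(S_i)\le\hat\alpha(A_i)$, we conclude that $\hat\alpha(S)\to1$. By (4), condition (5) holds for maps arbitrarily close to $T$. $\square$

### 2.1. Connections with Effective Sample Size

Theorem 6 fixes the kernel and varies the pair. If we fix the pair and allow any kernel, the threshold becomes
$$\varepsilon_n=\frac1n\,\mathbb E\Big(\sum_{i=1}^nr(y_i)^2\Big)^{1/2}\ \ge\ n^{-1/2}.$$
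The number $\varepsilon_n^{-2}$ is a form of the effective sample size of importance sampling (Kish, 1965).

**Theorem 7.** *Let $Q$ be nonatomic. Then $\hat I_n\to\mathbb I_f$ for every continuous characteristic kernel if and only if $\varepsilon_n=O(\sqrt{\lambda_n})$. When this condition fails, $\hat I_n$ breaks down for a residual set of feature maps in $C(X;\ell^2)$.*

*Proof. Sufficiency.* We use post-stratified importance weights. Partition $X$ into finitely many cells $A$ on which $\Phi$ has diameter at most $\delta$, ignoring $P$-null cells. Put
$$\alpha_i=\zeta_Ar(y_i)/n\quad(y_i\in A),\qquad\zeta_A=P_n(A)/Q_n(r1_A).$$
Each $\zeta_A\to1$. The law of large numbers and the growth condition on $f$ give $D(\alpha)\to\mathbb I_f$.

Let $\bar\Phi=\Phi-\mathbb E_P[\Phi\mid\text{cell}]$, so that $\|\bar\Phi\|\le\delta$. Since $\alpha(A)=P_n(A)$,
$$P_n\Phi-\alpha\Phi=P_n\bar\Phi-Q_n(r\bar\Phi)-\sum_A(\zeta_A-1)Q_n(r1_A\bar\Phi).$$
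All the empirical averages on the right have mean zero. By symmetrisation, each has expected norm at most $2\delta\varepsilon_n$. Hence $M(\alpha)\le Z_n+o_P(\varepsilon_n)$ with $\mathbb EZ_n\le4\delta\varepsilon_n$. As $\delta$ is arbitrary, Lemma 5 applies.

*Necessity.* Maps using finitely many coordinates are dense in $C(X;\ell^2)$. Characteristic maps are residual: approximating a given continuous function within a given tolerance is an open condition, and it can be met by adding a small multiple of that function in a new coordinate.

To show that (5) is dense, approximate a given map uniformly by a finite-dimensional map $\Psi$ that is constant on finitely many cells $A_i$. We append $a\Xi$ in new coordinates, where $a>0$ is small, $\|\Xi\|\le3$, and $\Xi$ takes finitely many values. The Lusin and Tietze theorems then give a nearby continuous map that agrees with $(\Psi,a\Xi)$ outside a set of $(P+Q)$-measure $n^{-2}$. It therefore suffices to work with $(\Psi,a\Xi)$.

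Pass to a subsequence with $\varepsilon_n/\sqrt{\lambda_n}\to\infty$ on which $n\lambda_n$ either tends to zero or is bounded away from zero. Divide $X$ into shells $B_0,B_1,\dots$ in decreasing order of $r$, with $Q(B_0)=1/n$ and $Q(B_l)=2^{l-1}/n$ for $l\ge1$. The last shell may be smaller. Refine the shells and the $A_i$ into small cells of $P$- and $Q$-mass at most $n^{-3}$.

Take $\delta$ from (4). By Lyapunov's convexity theorem, some set $S$ contains a fraction $\delta$ of every small cell under both measures. Let $\alpha^\circ$ spread $P_n(A_i)$ evenly over the points $y_j\in S\cap A_i$. Then $\alpha^\circ\Psi=P_n\Psi$ and $D(\alpha^\circ)=O_P(1)$. Our maps $\Xi$ will vanish on $S$, so comparison in (3) gives
$$\|P_n\Xi-\hat\alpha\Xi\|^2\le\|P_n\Xi\|^2+O_P(\lambda_n). \tag{7}$$
By (4), it is enough to deduce that $\hat\alpha(S^c)\to0$.

Suppose $n\lambda_n\to0$. Take $\Xi=1_{S^c}e_{\rm cell}$, where $e_{\rm cell}$ is the unit vector indexed by the small cell. With probability tending to one, all $2n$ points lie in distinct small cells. The left side of (7) is then at least $\|P_n\Xi\|^2+\hat\alpha(S^c)^2/n$, which gives the claim.

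Otherwise $n^{-1/2}+\sqrt{\lambda_n}=o(\varepsilon_n)$. Put $\Xi_0=(e_{\rm shell},e_{\rm cell})$ and $\Xi=1_{S^c}(\Xi_0-P\Xi_0)$. Then $P\Xi=0$, so (7) gives $\|\hat\alpha\Xi\|=o_P(\varepsilon_n)$. On the other hand,
$$\|\hat\alpha\Xi\|\ge\hat\alpha(S^c)\,\kappa,\qquad\kappa=\min_{\alpha\in\Delta^n}\|\alpha\Xi_0-P\Xi_0\| .$$
It remains to prove that $\varepsilon_n/\kappa=O_P(1)$.

Let $p_l=P(B_l)$, and let $N_l$ count the $y_j$ in $B_l$. Cauchy–Schwarz within each shell gives
$$\kappa^2+n^{-3}\ge\min_\alpha\Big\{\sum_l(\alpha(B_l)-p_l)^2+\frac12\sum_j\alpha_j^2\Big\}\ge\sum_l\frac{p_l^2}{1+2N_l}.$$
Put $V=\sum_l2^{-l}p_l^2$. Cauchy–Schwarz over the shells gives
$$V^2\le(\kappa^2+n^{-3})\sum_l4^{-l}p_l^2(1+2N_l).$$
The last sum has mean at most $3V$, so $V=O_P(\kappa^2+n^{-3})$. Finally, $r\le2^{2-l}np_{l-1}$ on $B_l$ for $l\ge1$. Therefore
$$\varepsilon_n\le p_0+\big(Q(r^21_{B_0^c})/n\big)^{1/2}\le3\sqrt V .$$
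Since $\varepsilon_n^2\ge1/n$, the proof is complete. $\square$

**Corollary 8.** *Let $\lambda_n=\Theta(1/n)$.*

*(a) For nonatomic $Q$, the estimate $\hat I_n$ is consistent for every continuous characteristic kernel if and only if $\mathbb E_Q[r^2]<\infty$.*

*(b) With a Gaussian kernel on $[0,1]^d$, it is consistent for every pair with a given law of $r$ if and only if $Q(r>t)=O(t^{-2})$.*

*Proof.* By the inequalities of Jensen and Fatou, $\sqrt n\,\varepsilon_n\to(\mathbb E_Q[r^2])^{1/2}$. The condition $\beta(u)=O(\sqrt u)$ is equivalent to $r^*(u)=O(u^{-1/2})$, which is the stated tail bound. $\square$

The order $1/n$ is therefore neither necessary nor sufficient in general. For a bounded ratio and a Gaussian kernel, every schedule with $\lambda_n\to0$ and $\liminf n^2\lambda_n>0$ is consistent. The exponent $2$ cannot be improved, even when $P=Q$.

### 2.2. A Universally Consistent Program

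No schedule satisfies condition (i) of Theorem 6 for all ROC curves with finite KL divergence unless $\lambda_n$ decreases only logarithmically. The failures above occur because all the mass of $P_n$ must be matched using the $y_i$. We can instead allow some mass to stay on the $x_i$ at a price. For the KL divergence, with $f(t)=t\ln t-t+1$, define
$$\tilde E_n=\min_{(\alpha,\alpha')\in\Delta^{2n}}\Big\{\frac1n\sum_if(n\alpha_i)+(\ln n)\sum_i\alpha'_i+\frac n2\Big\|P_n\Phi-\sum_i\alpha_i\Phi(y_i)-\sum_i\alpha'_i\Phi(x_i)\Big\|^2\Big\}.$$
This convex program keeps $\lambda_n=1/n$. Its new term acts like a finite recession constant (Neumayer et al., 2024). In the dual it caps the critic, which is related to the clipping of (Song & Ermon, 2020).

**Corollary 9.** *Suppose $H(\tau)=O(\tau^{-p})$ for some $p<2$, as holds for all Gaussian and Matérn kernels on $[0,1]^d$. Then $\tilde E_n\to KL(P,Q)\in[0,\infty]$ for every pair of distributions on $X$.*

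*Proof.* Introduce a multiplier $c$ for the total mass. Convex duality gives
$$\tilde E_n=\sup\Big\{P_ng-Q_n(e^g-1)-\frac{\|h\|^2}{2n}\ :\ g=h-c,\ h\in\mathcal H,\ \max_ig(x_i)\le\ln n\Big\}.$$
Each fixed $g$ is eventually feasible, and $\mathcal H+\mathbb R$ is dense in $C(X)$. This proves the lower bound, including when the divergence is infinite.

For the upper bound, comparison with $g=0$ restricts the supremum to $\|h\|^2\le R_n^2:=2n(1+\ln n)$. Let $\mathcal F_n$ consist of all functions $h-c$ with $\|h\|\le R_n$, clipped to $[-\ln n,\ln n]$. Clipping a feasible $g$ does not decrease $P_ng$, and it increases $Q_ne^g$ by at most $1/n$. Thus $\tilde E_n\le S_n(\mathcal F_n)+1/n$.

Any set $t$-separated by $\mathcal F_n$ is $t$-separated by $R_n\mathbb B$. It is therefore shattered by the family $\mathcal B_{t/R_n}$ from the proof of Theorem 6. So there is $\theta>0$ with $\dim_t(\mathcal F_n)=O(n^{1-\theta})$ for each $t>0$, uniformly over $t\ge1$. Moreover $\dim_t(\mathcal F_n)=0$ for $t\ge2\ln n$. Both conditions of Theorem 1 hold. $\square$

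## 3. Examples

### 3.1. Beta Distributions

For $P=B(a_1,b_1)$ and $Q=B(a_2,b_2)$, the behaviour at the endpoints gives $\beta(u)\asymp u^q$ with $q=\min\{1,a_1/a_2,b_1/b_2\}$. The table applies Corollary 8 to the one-dimensional KL benchmarks of (Ruderman et al., 2012).

| Pairs | $q$ | Gaussian kernel | Arbitrary characteristic kernel |
|---|---|---|---|
| $B(14,14)$ vs $B(1,1)$ | $1$ | consistent | consistent |
| $B(2,2)$ vs $B(4,4)$; $B(1,1)$ vs $B(2,2)$; $B(1,2)$ vs $B(2,1)$ | $1/2$ | consistent | generically breaks down |
| $B(1,4)$ vs $B(3,1)$; $B(1,1)$ vs $B(5,5)$; $B(1,1)$ vs $B(10,10)$ | $1/3,\ 1/5,\ 1/10$ | breaks down for some pair with the same ROC curve | generically breaks down |

### 3.2. Divergence for Smooth Densities

The pairs constructed in Theorem 6 may be irregular. Failure also occurs for explicit smooth densities.

**Proposition 10.** *Let $P$ be uniform on $[0,1]$, and let $Q$ have density proportional to $\exp(-x^{-2/3})$. Take $K(x,y)=e^{-(x-y)^2/2}$ and $\lambda_n=1/n$. Then $KL(P,Q)<\infty$, but the KL estimate satisfies $\hat I_n\to\infty$.*

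*Proof.* The divergence is finite because $x^{-2/3}$ is integrable. With probability tending to one, all $y_i$ exceed $\delta=(2\ln n)^{-3/2}$. Let $T_m$ be the Chebyshev polynomial of degree $m=\lceil(\ln n)^{4/5}\rceil$, and put
$$h(x)=e^{-x^2/2}(\delta-x)\,T_m\Big(\frac{1+\delta-2x}{1-\delta}\Big)^2 .$$
On $[\delta,1]$ we have $-1\le h\le0$, and on $[0,\delta]$ we have $h\ge0$. On $[0,\delta/2]$ the Chebyshev factor is at least $\frac12(1+\sqrt\delta)^m$. Hence $Ph\ge1$ for large $n$, whereas $\alpha h\le0$ for all $\alpha$.

The functions $x^je^{-x^2/2}/\sqrt{j!}$ form an orthonormal basis of $\mathcal H$. So $\|h\|\le C^m\sqrt{(2m+1)!}=n^{o(1)}$. Since $\|P_n\Phi-P\Phi\|=O_P(n^{-1/2})$, the residual $g=P_n\Phi-\hat\alpha\Phi$ satisfies $n^{-o(1)}\le\|g\|\le2$. Its oscillation on $[0,1]$ is at least $P_ng-\hat\alpha g=\|g\|^2\ge n^{-o(1)}$.

The optimality conditions for (3) give $\hat\alpha_i\propto e^{ng(y_i)}$. Thus all but $o(1)$ of the weight lies where $|g-c|\le n^{-1/2}$, with $c=\max_ig(y_i)$.

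The basis expansion gives $|g(z)|\le2e^{|z|^2}$ on $\mathbb C$. By Cauchy's estimates, the Taylor polynomial $\pi$ of degree $k=\lceil3\ln n/\ln\ln n\rceil$ is within $n^{-1/2}$ of $g$ on $[0,1]$. So $\hat\alpha(S)\to1$ for
$$S=\{x\in[0,1]:|\pi(x)-c|\le2n^{-1/2}\}.$$
Remez's inequality states that $\sup_{[0,1]}|\pi-c|\le(4/|S|)^k\sup_S|\pi-c|$. It gives $|S|\le(\ln n)^{-1/6+o(1)}$. The set $S$ consists of at most $k+1$ intervals and $Q$ has a bounded density, so $Q_n(S)\le C|S|+O_P(k/\sqrt n)\to0$. Now apply (4). $\square$

## 4. Summary and Discussion

The tendency of a variational estimator to overshoot is governed by the ROC curve of the two distributions and the scale-sensitive dimension of the critics. For the KL divergence this gives an exact description of the safe convex symmetric classes. For the RKHS estimator it gives two sharp thresholds, both independent of $f$. With a Gaussian kernel, $\sqrt{\lambda_n}$ must be at least of the order of the power of the best test at level $1/n$. To cover every kernel, $\lambda_n$ must be at least of the order of the reciprocal of the effective sample size. Allowing unmatched mass at price $\ln n$ removes all conditions on the distributions for KL estimation.

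These results concern convergence in probability and do not give rates. The two parts of Theorem 2 differ by a logarithmic correction and by an integral in place of a supremum. Theorem 6 decides consistency over all pairs sharing an ROC curve, and an individual pair may behave better. Data-dependent bandwidths and generators with $f(0)=\infty$ are not covered.
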